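# A Sliding-Window Analysis of Local Search for k-Median with Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Meyerson and Tagiku on metric $k$-median with penalties: if a set of $\beta k$ medians, $\beta\ge 1$, cannot be improved by swapping at most $p$ of them, then it costs at most $1+2\frac{p+1}{\beta(p+1)-1}$ times the optimum for $k$ medians. We write the two solutions side by side and slide a window along them. Every position of the window gives one swap, and the constant comes from counting positions. As an application, we rederive their bicriteria approximation for adding shortcut edges to an undirected graph.

## 1 Introduction

A few fast links can greatly reduce the average latency of an on-chip network, provided they are well placed. Meyerson and Tagiku [10] model this placement task as the Average Shortest Path Distance Minimization (ASPDM) problem. They reduce four versions of it to metric $k$-median with penalties. The constants in all four results come from one theorem [10, Theorem 7], which bounds the locality gap of local search when extra medians are allowed.

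We give a simpler proof of that theorem. For integers $k,p\ge1$ and any $\beta\ge1$ with $\beta k$ an integer, we obtain:

1. the locality gap bound $1+2\frac{p+1}{\beta(p+1)-1}$, for arbitrary non-negative demands and penalties,
2. the same ratio up to a factor $\frac1{1-\varepsilon}$ in polynomial time, for fixed $p$ and rational input, and
3. as a consequence, a $(6+\varepsilon)$-approximation for ASPDM on connected undirected graphs that uses at most $2k-1$ shortcuts in place of $k$.

The proof in [10] extends that of Arya *et al.* [2]. It splits cities into copies, builds a bijection on each optimal cluster, partitions both solutions by majority capture, and combines three families of swaps with different multipliers. The simplest earlier analysis we know is that of Gupta and Tangwongsan [5], for $\beta=1$ without penalties. Like Kanungo *et al.* [8], they map each optimal facility to its nearest open facility, which removes the bijections. They still partition both solutions into groups and treat these in two ways. A group of size at most $p$ is swapped whole, while a larger group needs a family of single swaps weighted according to its size. Makarychev *et al.* [9], working on $k$-means, add a third family for the extra medians. With adjusted weights their construction also yields the constant above. Hajiaghayi *et al.* [6] also obtain the ratio $3+\varepsilon$ with penalties for $\beta=1$.

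Our contribution is to replace the swaps for small and large groups by one unweighted family given by a single formula. Its swaps cut across groups, and the size of a group never enters the argument. This simplifies the proof even for the classical bound $3+2/p$.

The remaining ingredients are known, and we prove them in full. Lemma 1 is the reassignment bound of [5] with penalties added, and we use the extra medians as in [9]. Summing over shifted intervals is familiar from Baker [3] and from Hochbaum and Maass [7]. Ahmadian *et al.* [1] apply that idea to local search for mobile facility location, though they keep the distinction between small and large groups. Better ratios for standard $k$-median are now known through more elaborate algorithms (see, *e.g.*, [4]); our concern is the analysis of this one.

## 2 Problem Formulation

Let $C$ be a finite set of cities and $F$ a finite set of facilities in a space with metric $c$. Distinct points may be at distance zero. City $j$ has a demand $w_j\ge0$ and a penalty $\pi_j\ge 0$. For non-empty $X\subseteq F$, write $c(x,X)=\min_{i\in X}c(x,i)$. Once $X$ is open, each city either uses its nearest facility or pays its penalty, so

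$$cost_j(X)=\min\{w_j\,c(j,X),\ \pi_j\},\qquad cost(X)=\sum_{j\in C}cost_j(X).$$

Opening more facilities never increases the cost.

**Problem 1 (Metric k-Median with Penalties).** *Given the data above and an integer $1\le k\le|F|$, find a set of $k$ facilities of minimum cost.*

## 3 Preliminaries and Initial Observations

In this section we bound the effect of a single exchange. Fix non-empty sets $S,O\subseteq F$, which will be our solution and the optimum. Breaking ties arbitrarily, let $\sigma(j)\in S$ and $\sigma^*(j)\in O$ be the facilities nearest to city $j$. We define these even for cities that pay their penalties. Likewise, let $\eta(o)\in S$ be the facility nearest to $o\in O$. For $o\in O$ and $s\in S$, put

$$gain(o)=\sum_{j:\,\sigma^*(j)=o}\big(cost_j(S)-cost_j(O)\big),\qquad loss(s)=\sum_{j:\,\sigma(j)=s}2\,cost_j(O),$$

and extend both to sets by summation. Losses are non-negative, and

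$$gain(O)=cost(S)-cost(O),\qquad loss(S)=2\,cost(O).\tag{1}$$

**Lemma 1.** *Let $A\subseteq S$ and $B\subseteq O$ satisfy $\eta^{-1}(A)\subseteq B$, and let $S'=(S\setminus A)\cup B$. Then*

$$cost(S')-cost(S)\le loss(A)-gain(B).$$

*Proof.* For every $o\in O$, the set $S'$ contains $o$ or $\eta(o)$, so $c(o,S')\le c(o,S)$. Taking $o=\sigma^*(j)$ and using the triangle inequality twice gives

$$c(j,S')\le c(j,o)+c(o,S)\le 2c(j,O)+c(j,S).$$

Hence $cost_j(S')\le 2\,cost_j(O)+cost_j(S)$. Indeed, this is immediate if either cost on the right equals $\pi_j$, and otherwise it follows on multiplying by $w_j$.

The change in the cost of $j$ is therefore at most $2\,cost_j(O)$. It is at most $0$ if $\sigma(j)\notin A$, and at most $cost_j(O)-cost_j(S)$ if $\sigma^*(j)\in B$. Sum over all cities, using the last bound whenever it applies. □

## 4 Local Search for k-Median with Penalties

### 4.1 The Local Search Algorithm

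Fix an integer $p\ge1$ and an integer $m=\beta k$ with $k\le m\le|F|$. The algorithm maintains a set $S$ of $m$ open facilities. A *swap* closes at most $p$ of them and opens equally many others. We make improving swaps until there are none, at which point $S$ is *locally optimal*.

### 4.2 Analysis

**Theorem 1 (Meyerson and Tagiku).** *If $S$ is a locally optimal set of $\beta k$ facilities and $O$ is any set of $k$ facilities, then*

$$cost(S)\le\left(1+2\,\frac{p+1}{\beta(p+1)-1}\right)cost(O).$$

*Proof.* Call a pair $A\subseteq S$, $B\subseteq O$ *safe* if $\eta^{-1}(A)\subseteq B$ and $|B|\le\min\{|A|,p\}$. For such a pair, $(S\setminus A)\cup B$ has at most $m$ members, at most $p$ of them outside $S$. Padding it to size $m$ with members of $S$ does not raise its cost, and gives a set within one swap of $S$. So its cost is at least $cost(S)$, and Lemma 1 yields

$$gain(B)\le loss(A)\qquad\text{for every safe pair }(A,B).\tag{2}$$

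List $O$ as $o_1,\dots,o_k$ so that facilities with the same image under $\eta$ are consecutive. Whenever $o_i$ is the first facility with its image, set $s_i=\eta(o_i)$. Give the other members of $S$ the unused indices in $\{1,\dots,m\}$, in any order. Then *each set $\eta^{-1}(s_i)$ is empty or is a run of consecutive facilities beginning at $o_i$.*

Now slide a window along the first $k$ positions. For $t=1,\dots,k+p$, with $i$ ranging over $\{1,\dots,k\}$, let

$$A_t=\{s_i:\ t-p\le i\le t\}\setminus\{\eta(o_t)\},\qquad B_t=\{o_i:\ t-p\le i<t\},$$

where nothing is removed from the first set if $t>k$.

Every pair $(A_t,B_t)$ is safe. Clearly $|B_t|\le p$. Also $|B_t|\le|A_t|$, because a removal happens only when $t\le k$, and then the extra index $i=t$ makes up for it. Finally, the run of any $s_i\in A_t$, if non-empty, begins at an index in $[t-p,t]$ and does not include the index $t$. So it lies in $B_t$.

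Each $o_i$ belongs to exactly $p$ of the sets $B_t$, and each $s_i$ belongs to at most $p+1$ of the sets $A_t$. Since losses are non-negative, summing (2) over $t$ gives

$$\frac{p}{p+1}\,gain(O)\le loss(\{s_1,\dots,s_k\}).\tag{3}$$

For $i>k$ the set $\eta^{-1}(s_i)$ is empty, so $(\{s_i\},\{o\})$ is safe for every $o\in O$. Choosing $o$ with the largest gain shows that $\frac1k\,gain(O)\le loss(s_i)$. Adding these $(\beta-1)k$ inequalities to (3), we get

$$\left(\beta-\frac1{p+1}\right)gain(O)\le loss(S).\tag{4}$$

By (1), this is the claimed bound. □

To illustrate the windows, take $k=5$, $p=2$ and $S=\{a,b,u,x,y,z\}$, numbered as follows.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\eta(o_i)$ | $a$ | $a$ | $b$ | $b$ | $b$ | |
| $s_i$ | $a$ | $x$ | $b$ | $y$ | $z$ | $u$ |

Window $t=3$ opens $o_1,o_2$ and closes $a,x$. Window $t=4$ opens $o_2,o_3$ and closes $x,y$. The run of $b$ is too long to open in one swap, and the formula keeps $b$ open in every window without a special rule.

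### 4.3 Running Time

The usual stopping rule from [2] makes the search polynomial.

**Corollary 1.** *Let $\gamma=\frac{p+1}{\beta(p+1)-1}$ and $0<\varepsilon<1$. For fixed $p$ and rational input, we can find $\beta k$ facilities costing at most $\frac{1+2\gamma}{1-\varepsilon}$ times the $k$-facility optimum, in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Make a swap only if it saves more than $\tau=\varepsilon\,cost(S)/(2m)$. Each step examines $|F|^{O(p)}$ swaps and multiplies the cost by less than $1-\varepsilon/(2m)$. The logarithm of the ratio of any two positive costs is polynomial in the input size, so the running time is as claimed.

At termination, (2) holds with $\tau$ added to its right side. It therefore holds as written if we add $\tau$ to every $loss(s)$, since a safe pair with $A=\emptyset$ also has $B=\emptyset$. We derived (4) using only (2) and non-negativity of the losses. As $\gamma\le2$, it now gives

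$$cost(S)-cost(O)\le\gamma\big(2\,cost(O)+m\tau\big)\le2\gamma\,cost(O)+\varepsilon\,cost(S).\qquad\square$$

For $\beta=1$ we have $1+2\gamma=3+2/p$. Thus Problem 1 has a polynomial-time $\alpha$-approximation for every fixed $\alpha>3$.

## 5 General ASPDM

We now return to shortcuts. Let $G=(V,E)$ be a connected undirected graph with non-negative edge lengths, distances $d_{uv}$, and weights $w_{uv}\ge0$ on ordered pairs. Write $D(G)=\sum_{u,v}w_{uv}d_{uv}$. All data are rational.

**Problem 2 (ASPDM).** *Given $G$, a length $\delta\ge0$ and an integer $k\ge1$, find a set $H$ of at most $k$ new edges of length $\delta$ that minimizes $D(G+H)$.*

We use the reduction of [10, Theorem 4]. The ratio stated there is $4\alpha$, or $2\alpha$ when $\delta=0$. Comparing directly with the optimum gives $2\alpha$ for every $\delta$.

**Theorem 2.** *Let $H^*$ be an optimal set of at most $k$ shortcuts. For every fixed $\alpha>3$, we can find in polynomial time a set $H$ of at most $2k-1$ shortcuts with $D(G+H)\le2\alpha\,D(G+H^*)$.*

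*Proof.* Split each distance as $d_{uv}=b_{uv}+r_{uv}$, where $b_{uv}=\min\{d_{uv},2\delta\}$. For non-empty $M\subseteq V$, let

$$\phi_{uv}(M)=b_{uv}+\min\{d(u,M),r_{uv}\}+\min\{d(v,M),r_{uv}\},$$

and let $\Phi(M)=\sum_{u,v}w_{uv}\phi_{uv}(M)$. Then $\Phi$ is a non-negative constant plus an objective of the form in Problem 1: each pair contributes cities at $u$ and $v$ with demand $w_{uv}$ and penalty $w_{uv}r_{uv}$. Let $M^*$ be a set of $\min\{2k,|V|\}$ vertices containing the endpoints of $H^*$. Corollary 1 finds a set $M$ of the same size with $\Phi(M)\le\alpha\Phi(M^*)$. Let $H$ be a star on $M$.

If either minimum in $\phi_{uv}(M)$ equals $r_{uv}$, then $\phi_{uv}(M)\ge d_{uv}$. Otherwise $r_{uv}>0$, so $\phi_{uv}(M)=2\delta+d(u,M)+d(v,M)$, which pays for a route through the star. Hence $D(G+H)\le\Phi(M)$.

Next take a shortest $uv$-path in $G+H^*$, of length $d^*_{uv}$. If it uses no shortcut, then $\phi_{uv}(M^*)\le b_{uv}+2r_{uv}\le2d^*_{uv}$. Otherwise $d^*_{uv}\ge\delta+d(u,M^*)+d(v,M^*)$, and again $\phi_{uv}(M^*)\le2d^*_{uv}$. Therefore

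$$D(G+H)\le\Phi(M)\le\alpha\,\Phi(M^*)\le2\alpha\,D(G+H^*).\qquad\square$$

## 6 Future Work

The windows depend only on the map $\eta$ and make no use of the metric. It would be interesting to know whether they also simplify analyses in which the swaps must respect further constraints, as in red-blue median [6] or mobile facility location [1]. We have not addressed the question, raised in [10], of a constant approximation for general ASPDM with only $k$ shortcuts.
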